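# Kraft weights are necessary for Gaussian model selection, up to enlarging and tilting the models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalties for choosing among Gaussian linear models are usually built from weights that satisfy Kraft's inequality. We prove a converse for every finite family of subspaces $S_m$, the noise level being known. Let $p(m)$ be, in units of the noise variance, either a penalty that rejects all the models with probability at least $1/2$ when there is no signal, or a bound on the risk of some estimator over $S_m$. Each model can then be attached to a single space taken from one Kraft-weighted family. If this space need only retain a fraction, depending on $\eta$, of the norm of every vector of the model, its dimension is at most $C_\eta p(m)$ and its weight satisfies $2\Delta\le(1+\eta)p(m)+C_\eta\dim S_m$. The constant 2 is optimal. If it must contain the model up to a relative error $\theta$, its dimension and weight are at most $Cp(m)/\theta^2$. Using all values of $\theta$ together, we characterize suprema of nonnegative Gaussian quadratic forms up to universal constants: each form is dominated along one branch of a weighted tree of subspaces. We give applications to arbitrary families of segmentations and to variable selection with an arbitrary design.

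## 1 Introduction

### 1.1 Choosing among linear models

We observe
$$Y=s+\varepsilon\xi,\qquad s\in\mathbb R^n,\quad \xi\sim\mathcal N(0,I_n),$$
with $\varepsilon$ known, and we have a finite family $\{S_m\}_{m\in\mathcal M}$ of nonzero subspaces, with dimensions $D_m$ and orthogonal projectors $\Pi_m$. In variable selection, $S_m$ is spanned by some columns of a design matrix. In change point problems, it consists of the vectors that are constant on each interval of a partition. The penalized projection estimator is $\tilde s=\Pi_{\hat m}Y$, where $\hat m$ minimizes $\mathrm{pen}(m)-\|\Pi_mY\|^2$.

Birgé and Massart (2001) start from weights $\Delta_m$, their $L_mD_m$, such that $\sum_m e^{-\Delta_m}$ is finite. With the sum normalized to be at most one, this is Kraft's inequality, as in Barron and Cover (1991). They bound the risk of $\tilde s$ whenever the penalty exceeds
$$\varepsilon^2\big(D_m+2\sqrt{D_m\Delta_m}+2\Delta_m\big)\tag{1.1}$$
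by a fixed factor larger than one. They also show that (1.1) is nearly necessary for three kinds of families, all built on orthonormal systems. For a general family, they note in their Section 4.1.1 that necessity is ill-posed, since the weights are not unique.

### 1.2 What should a converse say?

This difficulty disappears if we start from a procedure that works and ask whether it produces weights. We consider two conditions on a positive function $p$ on $\mathcal M$.

**(P)** $\ \mathbb P\big[\|\Pi_m\xi\|^2\le p(m)\text{ for all }m\in\mathcal M\big]\ge1/2$.

**(R)** Some estimator $\hat s$ satisfies $\mathbb E\|\hat s-s\|^2\le\varepsilon^2p(m)$ for all $m\in\mathcal M$ and $s\in S_m$.

Condition (P) says that, when $s=0$, the penalty $\varepsilon^2p$ prefers the zero estimator to all the models with probability at least $1/2$. It is a weak requirement. If a nonnegative penalty gives $\tilde s$ a risk $\varepsilon^2R$ at $s=0$, then $p=\varepsilon^{-2}\mathrm{pen}+2R$ satisfies (P). Indeed $\|\Pi_mY\|^2-\mathrm{pen}(m)\le\|\tilde s\|^2$, and Markov's inequality applies. Condition (R) allows any method of estimation.

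Neither condition bounds the number of models, since many models may be close to one another or lie in a common small space. The weights must therefore be carried by other spaces. We show that these are the only two obstructions. Once the models may be tilted and enlarged, both (P) and (R) force Kraft's inequality.

### 1.3 Earlier work

Arlot (2019) surveys minimal penalties. For the family of all coordinate subspaces of a given small dimension, the constant 2 in the minimax risk goes back to Donoho, Johnstone, Hoch and Stern (1992).

Condition (P) is understood up to constants in two cases. For lines, it is described by the majorizing measure theorem (Talagrand, 1987). For coordinate subspaces, it is described by Talagrand's (1994) theorem on exponential processes. Barvinok and Samorodnitsky (2007) and Park and Pham (2024) give related results for set systems.

For general subspaces, the Gaussian theory assigns code lengths of order $p(m)$ to the individual vectors of $S_m$. Coding a whole basis in this way loses a factor $D_m$. One may instead cover the projectors in operator norm. Krahmer, Mendelson and Rauhut (2014) derive upper bounds from such coverings, and Bednorz, Martynek and Meller (2026) prove a Sudakov minoration in this norm. However, the corresponding entropy can be of order $p^2$ (see Section 4). As far as we know, weights of order $p(m)$ have not been obtained for a general family.

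Section 2 states the results and Section 3 gives two applications. Section 4 shows which features of the statements cannot be improved. The proofs are in Section 5.

## 2 Which weights does a family of models require?

We write $\Pi_H$ for the orthogonal projector onto $H$, $d$ for Euclidean distance and $\preceq$ for the order on symmetric matrices. The letter $C$ denotes universal constants and $C_\eta$ constants that depend only on $\eta$. None of them depends on $n$ or on $\mathcal M$.

A *weighted family* is a finite indexed family of subspaces $H_k$ of $\mathbb R^n$, with numbers $\Delta_k$ such that $\sum_ke^{-\Delta_k}\le1$. The *cost* of the index $k$ is
$$\kappa(k)=\dim H_k+\Delta_k .$$
Up to a factor 3, $\varepsilon^2\kappa(k)$ is the value of (1.1) for $H_k$.

### 2.1 One reference space for each model

**Theorem 1** *Let $\eta\in(0,1)$ and assume that $p$ satisfies (P) or (R). There is a weighted family such that each $m\in\mathcal M$ has an index $k$ with*
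$$\|\Pi_{H_k}x\|\ge\|x\|/C_\eta\quad\text{for all }x\in S_m,\tag{2.1}$$
$$\dim H_k\le C_\eta\,p(m)\qquad\text{and}\qquad2\Delta_k\le(1+\eta)\,p(m)+C_\eta D_m .\tag{2.2}$$

When $p(m)$ is large compared with $D_m$, the dominant term $2\Delta$ of (1.1) is thus recovered with its exact constant. The same space $H_k$ serves every direction of $S_m$, and this is what allows us to count models in Section 3.

### 2.2 A necessary and sufficient condition

To obtain a sufficient condition we need a sequence of increasingly accurate reference spaces. A *weighted tree* is a weighted family indexed by a rooted tree, in which $H_k\subset H_{k'}$ whenever $k'$ is a child of $k$. A *branch* is a finite path $k_0,k_1,\dots$ going down from the root.

**Theorem 2** *Let $\{Q_m\}_{m\in\mathcal M}$ be a finite family of positive semidefinite matrices and let $p(m)>0$.*

*i) Assume that*
$$\mathbb P\big[\langle\xi,Q_m\xi\rangle\le p(m)\text{ for all }m\big]\ge1/2.\tag{2.3}$$
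*Then there is a weighted tree in which each $m$ has a branch $(k_j)$ with*
$$Q_m\preceq C\,p(m)\sum_j2^{-j}\,\Pi_{H_{k_j}}\qquad\text{and}\qquad\sum_j2^{-j}\kappa(k_j)\le C.\tag{2.4}$$

*ii) Conversely, if (2.4) holds for all $m$, with some weighted tree and some constant $C$, then (2.3) holds with $5C^2p$ in place of $p$.*

With $Q_m=\Pi_m$, this characterizes (P) up to a universal factor. Every penalty that controls pure noise can therefore be justified by the chi-square union bound behind (1.1), applied to a tree of nested models. Geometrically, Theorem 2 is a majorizing measure theorem for a union of ellipsoids, in which the chain depends only on the ellipsoid and serves all of its points.

**Corollary 1** *Assume that $p$ satisfies (P) or (R). There is a weighted tree such that, for every $m\in\mathcal M$ and $\theta\in(0,1)$, some index $k$ satisfies*
$$d(x,H_k)\le\theta\|x\|\quad\text{for all }x\in S_m\qquad\text{and}\qquad\kappa(k)\le C\,p(m)/\theta^2 .$$

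## 3 Applications

### 3.1 Arbitrary families of change points

In their Section 3.3, Birgé and Massart reduce the weights of segmentations whose change points follow a periodic rule. We can determine how far such a reduction may go for any rule.

Let $\mathcal M$ be any set of partitions of $\{1,\dots,n\}$ into intervals, and let $S_m$ be the corresponding spaces of piecewise constant vectors. A dyadic block is a set $\{a2^b+1,\dots,(a+1)2^b\}$ with integers $a,b\ge0$. Replace each interval of $m$ by the leftmost of the longest dyadic blocks that it contains. We call the resulting set of blocks the *skeleton* $\tau(m)$.

**Corollary 2** *If $p$ satisfies (P) or (R), there are weights on the skeletons such that*
$$\sum_\tau e^{-\Delta_\tau}\le1\qquad\text{and}\qquad D_m+\Delta_{\tau(m)}\le C\,p(m)\quad\text{for all }m.$$
*Conversely, for any weights with $\sum_\tau e^{-\Delta_\tau}\le1$, the function $C(D_m+\Delta_{\tau(m)})$ satisfies (P).*

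Suppose that all the partitions have $D$ intervals and that there are $N$ distinct skeletons. The least constant satisfying (P) is then of order $D+\log N$, and the minimax risk is at least $\varepsilon^2(D+\log N)/C$. For a single unrestricted change point this gives the known order $\log\log n$ (see Gao, Han and Zhang, 2020), although there are $n-1$ models.

### 3.2 Variable selection with an arbitrary design

Assume that all the models have dimension $D$. Let $\omega_m\in\bigwedge^D\mathbb R^n$ be the exterior product of an orthonormal basis of $S_m$. For a probability $\nu$ on $\mathcal M$, define an effective number of models by
$$N(\nu)=1\Big/\lambda_{\max}\Big(\sum_m\nu_m\,\omega_m\omega_m^{T}\Big).$$

**Corollary 3** *If a constant $p$ satisfies (P) or (R), then, for every $\nu$ and $\eta\in(0,1)$,*
$$p\ge(2-\eta)\log N(\nu)-C_\eta D.\tag{3.1}$$
*In particular, let $X$ have $N$ columns of unit norm and rank at least $D$. Let $\lambda_1$ be the largest eigenvalue of $X^TX$, and take as models the spans of all sets of $D$ linearly independent columns. Then*
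$$p\ge(2-\eta)\,D\log\frac{N}{D\lambda_1}-C_\eta D.\tag{3.2}$$

Suppose that $N/D\to\infty$ and $\log\lambda_1=o(\log(N/D))$. By (3.2) and the chi-square union bound, the least constant satisfying (P) is equivalent to $2D\log(N/D)$. This is the leading term of the borderline penalty (4.11) of Birgé and Massart, obtained here without orthogonality or any restricted eigenvalue condition.

## 4 Some limits to what can be asked

**The constant 2 is optimal.** Take the $N$ coordinate axes of $\mathbb R^N$. The constant $p=2\log N+2$ satisfies (P) by the union bound, and (R) by soft thresholding at $\sqrt{2\log N}$. A space of dimension $h$ satisfies (2.1) for at most $C_\eta^2h$ axes. One of the weights used must therefore be at least $\log N-\log(C_\eta^3p)$.

**The models must be tilted.** Let $\theta<1/3$ and $\log N\ge\theta^{-2}$. Take the lines spanned by $x_i=\sqrt{1-9\theta^2}\,e_0+3\theta e_i$, $1\le i\le N$, where the $e_i$ are orthonormal. Then (P) holds with $p=C\theta^2\log N$. If $d(x_i,H)\le\theta$, then $d(e_i,H+\mathbb Re_0)\le1/3$, which is possible for at most $9(\dim H+1)/8$ indices. Some cost must thus be at least $C^{-1}\log N$. Under (P), the factor $\theta^{-2}$ in Corollary 1 is therefore optimal, and exact inclusion is impossible at a cost $Cp$.

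**One accuracy is not sufficient.** All these lines are within $3\theta$ of $\mathbb Re_0$, while the least constant satisfying (P) tends to infinity with $N$. This is why Theorem 2 uses a whole branch.

**The models must be enlarged.** For large $D$, the space $\mathbb R^{2D}$ contains $\exp(D^2/C)$ subspaces of dimension $D$ whose projectors are at mutual operator distance at least $1/2$. Reference spaces of dimension $D$ and accuracy $\theta<1/4$ would need weights of order $D^2$. Yet $p=4D$ satisfies both (P) and (R).

Our sufficiency statements concern (P) only. We do not claim that (P) implies (R), and we do not determine exact constants when $p(m)$ is comparable to $D_m$.

## 5 Proofs

We take $\varepsilon=1$. We write $\gamma$ and $\varphi$ for the standard Gaussian measure and density, $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\mathcal K$ for the Kullback–Leibler divergence. We use Gaussian isoperimetry and concentration, the bounds of Sudakov and Dudley, Fano's lemma and the inequality
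$$\int f\,d\mu\le\mathcal K(\mu,\nu)+\log\int e^f\,d\nu .\tag{5.1}$$
All can be found in Boucheron, Lugosi and Massart (2013). Both (P) and (R) imply $p(m)\ge D_m/3$, since the median of $\chi^2(D)$ is at least $D/3$ and the minimax risk on $S_m$ is $D_m$.

### 5.1 Subspaces attached to a convex set

Let $K$ be a closed convex set containing $0$, let $\pi_K$ be the nearest point map, and set $v(y)=y-\pi_K(y)$. The map $v$ is the gradient of the convex function $d^2(\cdot,K)/2$, and both $v$ and $\pi_K$ are 1-Lipschitz. Hence $v$ has, almost everywhere, a symmetric derivative $J(y)$ with $0\preceq J(y)\preceq I$.

Given $\beta\in(0,1)$, let $G(y)$ be the span of the eigenvectors of $J(y)$ with eigenvalues at least $\beta$. Set $G(y)=\{0\}$ where $J$ is undefined. Wherever $J$ is defined,
$$\Pi_G\succeq J-\beta I\qquad\text{and}\qquad(1-\beta)(I-\Pi_G)\preceq I-J.\tag{5.2}$$
Our reference spaces will be built from the $G(y)$, whose dimensions are controlled by Lemma 1 of the Appendix. Reading a dimension from the derivative of a convex projection is familiar from Meyer and Woodroofe (2000).

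### 5.2 A contact argument

The main step is the next proposition. It uses the contact set method of Alexandrov, Bakelman and Pucci (see Caffarelli and Cabré, 1995). At a minimum, the second order condition holds in all the directions of a model at once.

**Proposition 1** *Let $K$ be as above, $\zeta\in(0,1]$, $0<3\beta<c<1$ and $\rho>0$. Let $\mathcal S$ be a finite family of subspaces of dimension $D\ge1$, and let $w\ge1$ bound $\mathbb E\max_{S\in\mathcal S}\|\Pi_S\xi\|$. Assume that, for each $S\in\mathcal S$, the set $\Omega_S$ of those $\xi$ satisfying*
$$(1+\zeta)\xi\in K,\qquad\|\Pi_S\xi\|^2\le4D,\qquad\min_{x\in S,\,\|x\|=\rho}d^2(\xi+x,K)>c\rho^2$$
*has probability at least $1/4$. Put*
$$\Lambda=\tfrac12\big(\rho+2\sqrt D\big)^2+D\log(1/c)+1,\qquad h=2\beta^{-1}\big(\Lambda+2\rho^2/\zeta\big).$$
*There is a list of at most $Ce^\Lambda(wD/\beta)^2$ subspaces of dimension at most $h$ such that, for each $S\in\mathcal S$, some $H$ in the list satisfies $\|\Pi_Hx\|^2\ge(c-3\beta)\|x\|^2$ on $S$.*

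*Proof:* Fix $S$. For $\xi\in\Omega_S$, minimize
$$x\longmapsto d^2(\xi+x,K)-c\|x\|^2$$
over the ball of radius $\rho$ in $S$. This function vanishes at $0$ and is positive on the boundary, so it has an interior minimizer $x$. Put $y=\xi+x$. The first order condition is $\Pi_Sv(y)=cx$, that is,
$$\Phi(y)=\xi,\qquad\text{where }\Phi(y)=y-c^{-1}\Pi_Sv(y).$$
If $J(y)$ exists, the second order condition gives
$$\langle z,J(y)z\rangle\ge c\|z\|^2\quad\text{for all }z\in S.\tag{5.3}$$

Let $E$ be the set of $y$ such that $J(y)$ exists, (5.3) holds, $\Phi(y)\in\Omega_S$ and $\|y-\Phi(y)\|\le\rho$. The Lipschitz map $\Phi$ sends null sets to null sets, so $\Phi(E)$ contains almost all of $\Omega_S$.

The derivative of $\Phi$ is block triangular on $S\oplus S^\perp$. Its diagonal blocks are $I_S-c^{-1}\Pi_SJ|_S$ and the identity, so its determinant has modulus at most $c^{-D}$ on $E$. Moreover $y-\Phi(y)\in S$, which gives $\|y\|^2-\|\Phi(y)\|^2\le\rho^2+4\rho\sqrt D$ on $E$. By the area formula,
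$$\frac14\le\int_E\varphi(\Phi(y))\,|\det\Phi'(y)|\,dy\le c^{-D}e^{\rho^2/2+2\rho\sqrt D}\,\gamma(E).$$
Hence $\gamma(E)\ge2e^{-\Lambda}$.

Every point of $E$ is within $\rho$ of $K/(1+\zeta)$. By Lemma 1, the part of $E$ on which $\dim G>h$ has measure at most $e^{2\rho^2/\zeta}(1+\beta)^{-h}\le e^{-\Lambda}$. With (5.2) and (5.3), we obtain
$$\mathbb P\big[\dim G(\xi)\le h\ \text{ and }\ \|\Pi_{G(\xi)}x\|^2\ge(c-\beta)\|x\|^2\text{ on }S\big]\ge e^{-\Lambda}.\tag{5.4}$$

The law of $G(\xi)$ does not depend on $S$. Thus (5.4) is a fractional cover of $\mathcal S$, and it remains to round it (compare Lovász, 1975). By Sudakov's inequality, the union of the unit spheres of the spaces $S$ can be split into at most $\exp(Cw^2D/\beta^2)$ cells of diameter at most $\beta/\sqrt D$. Choose an orthonormal basis of each $S$, and classify the spaces by the cells of their $D$ basis vectors. There are at most $A=\exp(Cw^2D^2/\beta^2)$ classes. Pick one representative in each.

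Draw $\lceil e^\Lambda(1+\log A)\rceil$ independent copies of $G(\xi)$. By (5.4), a given representative is served by none of them with probability at most $1/(eA)$. Some realization therefore serves all the representatives, and we keep its spaces of dimension at most $h$. Finally, each unit vector of $S$ is within $\beta$ of a unit vector of its representative, which changes $\|\Pi_Hx\|^2$ by at most $2\beta$. □

### 5.3 Proof of Theorem 1

Group the models according to $q=\lceil p(m)\rceil$ and $D=D_m$, so that $D\le3q$ and $q\le p(m)+D$. We apply Proposition 1 to each group and give every space in its list the weight
$$\Delta=\log(\text{length of the list})+2\log(q+1)+2\log(D+1).$$
The union of the lists is then a weighted family. In all cases below $w\le C\sqrt q$, so that
$$\Delta\le\Lambda+7\log q+2\log(1/\beta)+C.\tag{5.5}$$

**Under (P).** Let $K$ be the set of $y$ such that $\|\Pi_my\|\le(1+\zeta)\sqrt q$ for all $m$ in the group. Take
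$$\rho=\frac{(1+\zeta)\sqrt q+3\sqrt D}{1-\sqrt c},\qquad w=\sqrt q+1 .$$
This value of $w$ is valid by concentration around the median. The first two conditions defining $\Omega_{S_m}$ hold together with probability at least $1/2-1/4$. They imply the third, because for $x\in S_m$ of norm $\rho$,
$$d(\xi+x,K)\ge\rho-2\sqrt D-(1+\zeta)\sqrt q>\sqrt c\,\rho .$$

Choose $\zeta=\sqrt c=\eta/10$ and $\beta=c/6$. Then $(1+\zeta)^2/(1-\zeta)^2\le1+\eta/2$, and therefore
$$2\Lambda\le(1+3\eta/4)\,q+C_\eta D,\qquad h\le C_\eta q.\tag{5.6}$$
Since $14\log q\le\eta q/4+C_\eta$, (5.5) and (5.6) give (2.2). The equality $c-3\beta=c/2$ gives (2.1).

The same construction with $\zeta=1$, $c=31/32$ and $\beta=1/96$ yields a statement that we shall need later. To allow zero subspaces in it, add the space $\{0\}$ with weight 1 and increase the other weights by 1.

**Proposition 2** *If $p\ge1$ satisfies (P) for a finite family of subspaces $S_m$, possibly zero, there is a weighted family in which each $m$ has an index $k$ with $d(x,H_k)\le\|x\|/4$ on $S_m$ and $\kappa(k)\le Cp(m)$.*

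**Under (R).** By Lemma 2 we can take $w=C_0\sqrt q$ with $C_0\ge1$, and a constant multiple of $q$ satisfies (P) on the group. Let $\alpha>0$ be a small number, depending only on $\eta$ and fixed below. If $D>\alpha q$, the previous construction gives $\Lambda+h\le C_\eta D$, which is enough. We therefore assume that $D\le\alpha q$. In particular $q\ge1/\alpha$.

Put $b=\eta/2$, $a=b^2/8$ and $\rho^2=(1+b)q$. Let $T$ be the compact set of vectors of norm $\rho$ in the models of the group. For any random vector $X$ in $T$, independent of $\xi$, the identity of Guo, Shamai and Verdú (2005) gives the mutual information as
$$I(X;X+\xi)=\frac12\int_0^1\mathbb E\big\|X-\mathbb E[X\mid\sqrt tX+\xi]\big\|^2dt .$$
By (R), the integrand is at most $\min(\rho^2,q/t)$. Hence
$$I(X;X+\xi)\le\frac q2\big[1+\log(1+b)\big]\le\frac{\rho^2}2-aq .$$

Let $\nu$ be a law on $T$ that maximizes this information. By the capacity theorem (Kemperman, 1974), $\mathcal K(\mathcal N(x,I),\nu*\gamma)$ is at most the maximal information for every $x\in T$. This divergence equals $\rho^2/2-\mathbb Ef(x+\xi)$, where
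$$f(y)=\log\int e^{\langle t,y\rangle-\rho^2/2}\,d\nu(t).$$
Thus $\mathbb Ef(x+\xi)\ge aq$ on $T$. The function $f$ is convex and $\rho$-Lipschitz, with $f(0)<0$ and $\mathbb Ee^{f(\xi)}=1$. We take
$$K=\{f\le aq/4\},\qquad\zeta=a/(100C_0),\qquad c=a^2/37,\qquad\beta=c/6,$$
and check that each of the three conditions defining $\Omega_{S_m}$ fails with probability at most $1/4$.

With probability at least $3/4$, we have both $f(\xi)\le\log8$ and $\max_m\|\Pi_m\xi\|\le8w$, the maximum being over the group. In that case, for $\alpha$ small enough,
$$f((1+\zeta)\xi)\le\log8+8\zeta\rho w\le aq/4 .$$
This is the first condition. The second follows from Markov's inequality.

For the third, take a net of mesh $aq/(4\rho)$ in the sphere of radius $\rho$ of $S_m$, with at most $(13/a)^D$ points. By concentration, $f(x+\xi)\ge3aq/4$ on the whole net, except with probability $(13/a)^De^{-a^2q/48}$. This is at most $1/4$ for $\alpha$ small enough. On the whole sphere we then have $f(x+\xi)\ge aq/2$, and so
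$$d(\xi+x,K)\ge\frac{aq}{4\rho}\ge\frac{a\rho}6>\sqrt c\,\rho .$$
Proposition 1 applies and (5.6) holds again, which completes the proof. □

### 5.4 Proof of Theorem 2

For ii), we use the bound $\mathbb P[\chi^2(D)\ge D+2\sqrt{Dx}+2x]\le e^{-x}$ (Birgé and Massart, 2001, Lemma 1) with $x=\Delta_k+\log2$. With probability at least $1/2$, it gives $\|\Pi_{H_k}\xi\|^2\le5\kappa(k)$ for all $k$. It then suffices to apply (2.4).

For i), divide $Q_m$ by $p(m)$, so that $p=1$. Then (2.3) implies $Q_m\preceq3I$ and, by concentration, $\mathbb E\max_m\|Q_m^{1/2}\xi\|\le2$. Apply Lemma 3 to the union of the ellipsoids $\{Q_m^{1/2}z:\|z\|\le1\}$. It provides points $t$ with weights $\Delta(t)\ge1$ and $\sum_te^{-\Delta(t)}\le1$, such that
$$\sum_{j\ge0}2^{-j}\ell_j(Q_m^{1/2}z)\le C(1+\|z\|),\qquad\ell_j(x)=\min_t\big\{\Delta(t)+4^j\|x-t\|^2\big\}.\tag{5.7}$$
Fix $j^*\ge1$ with $2^{j^*}\ge n$. We first construct random subspaces that are accurate on average. Proposition 2 will then replace them, level by level, by a single branch.

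**Step 1: enlarging a subspace at random.** Given a subspace $F$, let $P=I-\Pi_F$ and
$$K_F=\big\{y:\ |\langle Pt,y\rangle|\le2\|Pt\|\sqrt{2\Delta(t)+2}\ \text{ for all }t\big\}.$$
This set is closed, convex and symmetric, and $\gamma(K_F/2)\ge1/2$. Let $J$ and $G_F$ be attached to it as in Section 5.1, with $\beta=1/2$.

Let $R$ be an $n\times n$ matrix and $g$ a standard Gaussian vector independent of $\xi$. Put
$$A=2^jPR,\qquad e=\|A\|_2^2,\qquad L=\mathbb E\,\ell_j(Rg),\qquad y=Ag+\xi .$$
We claim that
$$\mathcal K(\text{law of }y,\gamma)\le e/2,\qquad\mathbb E\dim G_F(y)\le12e+5,\tag{5.8}$$
$$4^j\,\mathbb E\big\|(I-\Pi_{F+G_F(y)})R\big\|_2^2\le e/8+208L.\tag{5.9}$$

The first bound follows from the convexity of $\mathcal K$. For the second, let $\delta=d(\cdot,K_F/2)$. Isoperimetry gives $\mathbb E\delta^2(\xi)\le1/2$, hence $\mathbb E\delta^2(y)\le2e+1$. Lemma 1 with $\zeta=1$ and (5.1) yield $\log(3/2)\,\mathbb E\dim G_F(y)\le e/2+4e+2$, as required.

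To prove (5.9), let $t$ attain $\ell=\ell_j(Rg)$ and write $Ag=2^jPt+r$. Then $\|r\|^2\le\ell$ and $1\le\Delta(t)\le\ell$. By the definition of $K_F$,
$$\langle2^jPt,\pi_{K_F}(y)\rangle\le4\big(\|Ag\|+\sqrt\ell\big)\sqrt\ell .$$
The vector $\pi_{K_F}(\xi)$ is centered and independent of $r$, so that
$$\mathbb E\langle r,\pi_{K_F}(y)\rangle=\mathbb E\langle r,\pi_{K_F}(y)-\pi_{K_F}(\xi)\rangle\le\mathbb E\big[\sqrt\ell\,\|Ag\|\big].$$
Gaussian integration by parts in $g$ now gives
$$\mathbb E\operatorname{tr}\big(A^T(I-J(y))A\big)=\mathbb E\langle Ag,\pi_{K_F}(y)\rangle\le5\sqrt{eL}+4L .$$
The left side of (5.9) is at most $\mathbb E\|(I-\Pi_{G_F(y)})A\|_2^2$. By (5.2), this is at most $10\sqrt{eL}+8L\le e/8+208L$.

**Step 2: one law for all the directions of a model.** For $y_1,\dots,y_{j^*}\in\mathbb R^n$, define
$$F_0=\{0\},\qquad F_j=F_{j-1}+G_{F_{j-1}}(y_j).$$
These are Borel functions of the $y_i$, and they do not depend on $m$. For a law $\mu$ of $(y_1,\dots,y_{j^*})$, let $\mu^{(j)}$ be the law of the first $j$ terms, and set
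$$b_j(\mu)=1+\mathcal K(\mu^{(j)},\gamma^{\otimes j})+\mathbb E_\mu\dim F_j .$$

Fix $m$ and a matrix $\Gamma\succeq0$ of trace one, and let $R=Q_m^{1/2}\Gamma^{1/2}$. Put
$$e_j(\mu,\Gamma)=4^j\,\mathbb E_\mu\|(I-\Pi_{F_j})R\|_2^2=4^j\,\mathbb E_\mu\operatorname{tr}\big(\Gamma Q_m^{1/2}(I-\Pi_{F_j})Q_m^{1/2}\big).$$
Draw each $y_j$ as in Step 1, with $F=F_{j-1}$ and fresh Gaussian vectors. For the resulting law, (5.8), (5.9) and the chain rule for $\mathcal K$ give
$$e_0\le3,\qquad e_j\le e_{j-1}/2+208\,\mathbb E\ell_j(Rg),\qquad b_j\le1+\sum_{i<j}(50e_i+5).$$
Since $\mathbb E\|\Gamma^{1/2}g\|\le1$, it follows from (5.7) that
$$\sum_{j=1}^{j^*}2^{-j}\big[b_j(\mu)+e_j(\mu,\Gamma)\big]\le C .$$

The left side is convex in $\mu$ on the set of laws with finite divergence. It is affine and continuous in $\Gamma$, which ranges over a compact convex set. By the minimax theorem (Fan, 1953), a single law $\mu_m$ satisfies the inequality for all $\Gamma$, with a larger constant. Write $b_{m,j}=b_j(\mu_m)$ and take $\Gamma$ of rank one. We get
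$$\sum_{j=1}^{j^*}2^{-j}b_{m,j}\le C,\qquad\sum_{j=1}^{j^*}2^j\,\mathbb E_{\mu_m}d^2(Q_m^{1/2}z,F_j)\le C\|z\|^2\quad\text{for all }z.\tag{5.10}$$

**Step 3: construction of the tree.** The root carries the space $\{0\}$ and the weight 1. Consider a node of depth $j-1<j^*$, with space $H$, and let $P=I-\Pi_H$. For each $m$, put $M_m=\mathbb E_{\mu_m}\Pi_{PF_j}$. Let $S'_m$ be the span of the eigenvectors of $M_m$ with eigenvalues at least $1/2$, so that
$$\Pi_{S'_m}\preceq2M_m,\qquad I-\Pi_{S'_m}\preceq2(I-M_m).\tag{5.11}$$
Recall that $\mathbb E\exp(\chi^2(D)/4)=2^{D/2}$. Hence, with probability at least $1/2$ in $\xi$,
$$\int\exp\Big(\tfrac14\|\Pi_{PF_j}\xi\|^2-\tfrac12\dim F_j\Big)d\gamma^{\otimes j}\le2 .$$
On this event, (5.1) gives $\langle\xi,M_m\xi\rangle\le4b_{m,j}$ for all $m$. The spaces $S'_m$ therefore satisfy (P) with $p(m)=8b_{m,j}$.

Let $(H'_i,\Delta'_i)$ be the weighted family that Proposition 2 provides for these spaces. We give our node one child for each $i$. Its space is $H+H'_i$, and its weight is that of its parent plus $\Delta'_i+1$. Each node of depth $j^*$ receives one last child, with space $\mathbb R^n$ and weight increased by 1. The nodes of depth $j$ contribute at most $e^{-1-j}$ to Kraft's sum, so we obtain a weighted tree.

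The branch of $m$ follows, at each node, the index assigned to $m$ by Proposition 2. Along this branch,
$$\kappa(k_j)\le1+C\sum_{i\le j}b_{m,i}\quad\text{for }j\le j^*,\qquad\kappa(k_{j^*+1})\le n+1+\kappa(k_{j^*}).$$
With (5.10), this proves the second inequality of (2.4).

**Step 4: domination.** Let $H_j$ be the spaces along the branch of $m$. Let $x=Q_m^{1/2}z$ and $d_j=d(x,H_j)$. At the node of depth $j-1<j^*$, put $r=Px$, so that $\|r\|=d_{j-1}$. By (5.11),
$$d^2(r,S'_m)\le2\,\mathbb E_{\mu_m}d^2(Px,PF_j)\le2\,\mathbb E_{\mu_m}d^2(x,F_j).$$
By Proposition 2, $d_j\le d(r,S'_m)+\|r\|/4$. Therefore
$$d_j^2\le4\,\mathbb E_{\mu_m}d^2(x,F_j)+d_{j-1}^2/8 .$$
Multiply by $2^j$ and sum. Using (5.10) and $d_0^2\le3\|z\|^2$, we get $\sum_{j=0}^{j^*}2^jd_j^2\le C\|z\|^2$.

Let $B=\sum_{j=0}^{j^*+1}2^{-j}\Pi_{H_j}$. It acts on $H_j\cap H_{j-1}^\perp$ as a scalar not smaller than $2^{-j}$, and these spaces decompose $\mathbb R^n$. Hence
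$$\langle x,B^{-1}x\rangle\le\sum_{j=1}^{j^*+1}2^jd_{j-1}^2\le C\|z\|^2 .$$
This says that $B^{-1/2}Q_m^{1/2}$ has operator norm at most $\sqrt C$, which is equivalent to $Q_m\preceq CB$. □

### 5.5 Proofs of the corollaries

*Proof of Corollary 1:* By Lemma 2 we may assume (P). Apply Theorem 2 with $Q_m=\Pi_m$. For $y$ orthogonal to $H_{k_j}$, (2.4) gives $\|\Pi_my\|^2\le Cp(m)2^{-j}\|y\|^2$. Taking adjoints, we get $d^2(x,H_{k_j})\le Cp(m)2^{-j}\|x\|^2$ on $S_m$. Also $\kappa(k_j)\le C2^j$. Choose the first $j$ with $Cp(m)2^{-j}\le\theta^2$. If the branch ends earlier, choose its last node, whose space contains $S_m$. □

*Proof of Corollary 2:* For an interval $B$, let $f_B=\mathbf 1_B/\sqrt{|B|}$. Given a space $H$ of dimension $h$, let $\mathcal F(H)$ be the set of dyadic blocks $B$ with $\|\Pi_Hf_B\|\ge1/4$. We first show that
$$|\mathcal F(H)|\le576\,h.\tag{5.12}$$

Under inclusion, $\mathcal F(H)$ is a forest. Its leaves are disjoint, so there are at most $16h$ of them by Bessel's inequality. At most $32h$ nodes are thus leaves or branching nodes, and at most $192h$ nodes lie at most five generations above one of these.

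Any other node $B$ has a unique sixth descendant $B'$, and $|B'|\le|B|/64$. Put $g_B=\mathbf 1_{B\setminus B'}/\sqrt{|B|}$, so that $\|\Pi_Hg_B\|\ge1/8$. If a point lies in $B\setminus B'$, then $B$ is one of the six smallest members of $\mathcal F(H)$ that contain it. Hence $\sum_B\langle g_B,y\rangle^2\le6\|y\|^2$ for all $y$, and $\sum_B\|\Pi_Hg_B\|^2\le6h$. There are at most $384h$ such nodes, which proves (5.12).

Now apply Corollary 1 with $\theta=1/4$, and let $k$ be the index of $m$. If the block $B$ replaces the interval $I$ of $m$, then $|I|<4|B|$, so that $\langle f_B,f_I\rangle>1/2$. It follows that $\|\Pi_{H_k}f_B\|\ge\langle f_B,\Pi_{H_k}f_I\rangle\ge1/4$, that is, $\tau(m)\subset\mathcal F(H_k)$. Define
$$\Delta_\tau=\min\big\{\Delta_k+576\dim H_k:\ \tau\subset\mathcal F(H_k)\big\}.$$
Then $\Delta_{\tau(m)}\le Cp(m)$. Kraft's inequality holds because $\mathcal F(H_k)$ has at most $2^{576\dim H_k}$ subsets.

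For the converse, let $Z_\tau$ be the maximum of $\|\Pi_m\xi\|$ over the partitions with skeleton $\tau$. We have
$$Z_\tau^2\le\sum_{B\in\tau}|B|^{-1}\max_{I\supset B,\ |I|<4|B|}\Big(\sum_{i\in I}\xi_i\Big)^2 ,$$
so Doob's inequality gives $\mathbb EZ_\tau^2\le C|\tau|$. Since $Z_\tau$ is 1-Lipschitz, it exceeds its mean by $\sqrt{2\Delta_\tau+2}$ with probability at most $e^{-\Delta_\tau-1}$. We conclude by the union bound, as $|\tau(m)|=D_m$. □

*Proof of Corollary 3:* We count in the exterior algebra, in the manner of Lovász (1977). Apply Theorem 1. If $H$ has dimension $h$ and satisfies (2.1) for $S_m$, the projection of $\omega_m$ onto $\bigwedge^DH$ has squared norm $\det(\Pi_m\Pi_H|_{S_m})\ge C_\eta^{-2D}$. The $\nu$-average of these squared norms over all $m$ is at most $\binom hD/N(\nu)$. The models attached to $H$ therefore have total mass at most $C_\eta^{2D}\binom hD/N(\nu)$.

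By (2.2) and Kraft's inequality, at most $\exp\big([(1+\eta)p+C_\eta D]/2\big)$ indices are used. Moreover
$$\log\binom hD\le D\log(eC_\eta p/D)\le\eta p/2+C'_\eta D .$$
Summing the masses gives $2\log N(\nu)\le(1+2\eta)p+C_\eta D$. This is (3.1) after a change of $\eta$.

For (3.2), take $\nu_m$ proportional to the Gram determinant of the columns in $m$. Then $\sum_m\nu_m\omega_m\omega_m^T$ is $\bigwedge^D(XX^T)$ divided by its trace. The largest eigenvalue of $\bigwedge^D(XX^T)$ is at most $\lambda_1^D$. Its trace is the $D$-th elementary symmetric function of the eigenvalues of $X^TX$, whose sum is $N$. If $D\lambda_1\le N/2$, this trace is at least
$$\frac1{D!}\prod_{i=0}^{D-1}(N-i\lambda_1)\ge\Big(\frac N{2D}\Big)^D,$$
and (3.2) follows from (3.1). If $D\lambda_1>N/2$, (3.2) is trivial. □

## APPENDIX

The change of variables in the first lemma is of the kind that underlies Steiner's formula (compare McCoy and Tropp, 2014).

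**Lemma 1** *In the setting of Section 5.1, let $\zeta\in(0,1]$ and $\delta(y)=d\big(y,K/(1+\zeta)\big)$. Then*
$$\mathbb E\Big[(1+\beta)^{\dim G(\xi)}\,e^{-2\delta^2(\xi)/\zeta}\Big]\le1 .$$

*Proof:* Write $v=v(y)$ and $\sigma=\langle v,\pi_K(y)\rangle=\sup_{z\in K}\langle v,z\rangle\ge0$. We have
$$\sigma+\|v\|^2=\langle v,y\rangle\le\frac{\sigma}{1+\zeta}+\delta(y)\|v\| .$$
Hence $\|v\|\le\delta(y)$ and $\sigma\le\delta^2(y)/(2\zeta)$. It follows that
$$\|y+v\|^2-\|y\|^2=2\sigma+3\|v\|^2\le4\delta^2(y)/\zeta .$$
The map $y\mapsto y+v(y)$ is Lipschitz, and it is injective because $v$ is monotone. Thus $\int\varphi(y+v(y))\det(I+J(y))\,dy\le1$. Finally, $\det(I+J)\ge(1+\beta)^{\dim G}$. □

**Lemma 2** *Assume (R). For every integer $q\ge1$, $\ \mathbb E\max_{m:\,p(m)\le q}\|\Pi_m\xi\|\le C\sqrt q$. Moreover $Cp$ satisfies (P).*

*Proof:* Let $U$ be the union of the models with $p(m)\le q$, and let $r=4\sqrt q$. Consider $N$ points of $U$ in a ball of radius $2r$, at mutual distances larger than $r$. Choosing the point nearest to $\hat s$ identifies the true one with error probability at most $4q/r^2=1/4$. By Fano's lemma, $\frac34\log N\le2r^2+\log2$, so that $N\le e^{44q}$.

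Since $U$ is a cone, this bound holds for every $r>0$. The unit ball of $U$ is therefore covered by $e^{44qj}$ balls of radius $2^{-j}$, and Dudley's bound gives the first claim. The maximum exceeds its mean by $2\sqrt q$ with probability at most $e^{-2q}$. Summing over $q$ gives the second claim. □

The last lemma restates the majorizing measure theorem in terms of code lengths. Related formulations appear in Liu (2025) and in Chu and Raginsky (2026).

**Lemma 3** *Let $T\subset\mathbb R^n$ satisfy $\mathbb E\sup_{x\in T}\langle x,\xi\rangle\le2$. There is a countable family of points $t$, with weights $\Delta(t)\ge1$ and $\sum_te^{-\Delta(t)}\le1$, such that the functions $\ell_j$ of (5.7) satisfy $\sum_{j\ge0}2^{-j}\ell_j(x)\le CN$ for every integer $N\ge1$ and every $x\in NT$.*

*Proof:* The majorizing measure theorem (Talagrand, 1987; 2021, Theorem 2.10.1) provides sets $T_i$, $i\ge0$, with $|T_i|\le2^{2^i}$ and $\sum_i2^{i/2}d(x,T_i)\le C$ on $T$. Give each point of $NT_i$ the weight $2^{i+1}+N$. These weights satisfy Kraft's inequality.

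For $x\in NT$, let $d_i=d(x,NT_i)$, and let $i(j)$ be the least $i$ such that $2^jd_i\le2^{i/2}$. Then $\ell_j(x)\le3\cdot2^{i(j)}+N$. If $i(j)=i\ge1$, we have $2^{-j}<2^{-(i-1)/2}d_{i-1}$, so that
$$\sum_{j:\,i(j)=i}2^{i-j}\le4\cdot2^{(i-1)/2}d_{i-1}.$$
Summing over $i$ gives $\sum_j2^{-j}\ell_j(x)\le6+2N+12CN$. □
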